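# Minimax-Optimal Regularized Policy Mirror Descent with One TD Update per Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized policy mirror descent with a one-step temporal-difference critic (TD–PMD) is known to reach value gap $\epsilon$ from $\widetilde O(H^5/(\underline\sigma\epsilon))$ transitions of one off-policy trajectory, where $H=(1-\gamma)^{-1}$ and $\underline\sigma$ is the behavior coverage. That guarantee uses batches and holds in expectation for a random iterate. We analyze the fully online method and bound its last iterate with high probability. For every strongly convex regularizer, the dual form of TD–PMD needs $\widetilde O(\min\{H^4/\epsilon,H^3/\epsilon^2\}/\underline\sigma)$ transitions, and we prove a matching lower bound for the quadratic regularizer. For entropy-type regularizers, $\widetilde O(H^3/(\underline\sigma\epsilon))$ transitions suffice. The optimal horizon dependence therefore varies with the regularizer. The method uses no model or variance reduction, and its stepsizes do not involve the mixing time. The proof shows that, under a constant-then-decaying actor stepsize, the last policy is exactly optimal for a slightly perturbed reward. We also sharpen the linear rate of exact TD–PMD.

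## 1 Introduction

A strongly convex policy regularizer makes a Markov decision process (MDP) easier both to solve and to learn [Geist et al., 2019]. Policy mirror descent (PMD) then converges linearly [Cen et al., 2022; Zhan et al., 2023]. With a generative model, mirror-descent methods need $\widetilde O(|\mathcal S||\mathcal A|H^5/\epsilon)$ samples [Lan, 2023; Jia and Lan, 2026].

TD–PMD replaces policy evaluation by a single temporal-difference (TD) step. W. Li et al. [2025] studied it under Markov data without regularization. The closest work to ours is Chen et al. [2026], who treat the regularized case. They prove linear convergence for exact coordinate-wise updates, and an $\widetilde O(H^5/(\underline\sigma\epsilon))$ bound along one trajectory. Their method averages batches longer than the mixing time and returns a random iterate. They leave open per-transition updates, sampled next actions, other output rules, and tuning with less knowledge of the chain.

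Sharper horizon dependence is known for other methods. For KL regularization, Liu [2026] proves that the plug-in estimator attains the generative-model minimax rate $|\mathcal S||\mathcal A|H^3/(\epsilon\max\{\epsilon,\tau\})$, and shows that the $H^4$ given by a sup-norm argument is loose there. For unregularized MDPs with a generative model, the last policy of mirror descent value iteration is minimax optimal when $\epsilon\le1/H$ [Kozuno et al., 2022]. Along a trajectory, Q-learning estimates $Q^*$ at rate $H^4/\epsilon^2$ [G. Li et al., 2024], and variance reduction gives $H^3/\epsilon^2$ [G. Li et al., 2022]. The last-iterate bound of Hamza and Chen [2026] for single-loop actor–critic scales as $H^{14}/\epsilon^2$.

These results neither identify the optimal rate for general strongly convex regularizers nor show that an online actor–critic method can attain it. We therefore ask:

> *How many transitions of one off-policy trajectory does regularized policy learning require, and does online TD–PMD need any more?*

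Our contributions are as follows; Table 1 compares them with earlier work.

- **Faster linear convergence with exact updates.** With smallest coordinate weight $\underline w$, the iteration complexity drops from $\widetilde O(H/\underline w+1/(\underline w\eta\tau))$ to $\widetilde O(H/\underline w+1/(\eta\tau))$ (Theorem 3.2).
- **Sharp last-iterate bounds with one update per transition.** We replace $H^5$ by $H^4$ for all strongly convex regularizers and by $H^3$ for entropy-type ones, with expected or sampled next actions (Theorem 4.5). This uses the dual form of PMD, which equals the proximal form of Chen et al. for entropy and KL. For their proximal form with a general regularizer, we obtain $H^4/\epsilon+H^{9/2}/\sqrt\epsilon$ (Theorem 4.7).
- **A matching lower bound.** For the quadratic regularizer, $H^4/\epsilon$ cannot be improved at small $\epsilon$ (Theorem 5.1). Thus the $H^3$ rate for KL does not extend to all strongly convex regularizers.

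**Table 1.** Sample complexity for $\epsilon\le1$, up to logarithms, with the regularization and mixing parameters fixed.

| | Method | Data | Regularizer | Samples |
|---|---|---|---|---|
| Jia and Lan [2026] | value mirror descent | generative | strongly convex | $\lvert\mathcal S\rvert\lvert\mathcal A\rvert\min\{H^5/\epsilon,H^3/\epsilon^2\}$ |
| Liu [2026] | plug-in | generative | KL | $\lvert\mathcal S\rvert\lvert\mathcal A\rvert H^3/\epsilon$, tight |
| Chen et al. [2026] | batched TD–PMD | trajectory | strongly convex | $H^5/(\underline\sigma\epsilon)$ |
| **This work** | online TD–PMD | trajectory | strongly convex | $\min\{H^4/\epsilon,H^3/\epsilon^2\}/\underline\sigma$, tight |
| **This work** | online TD–PMD | trajectory | entropy-type | $H^3/(\underline\sigma\epsilon)$ |

Section 2 fixes notation. Sections 3 and 4 treat exact and sampled updates, Section 5 gives the lower bound, and Section 6 concludes. The longer proofs are in the appendices.

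## 2 Problem Setting and Preliminaries

### 2.1 Regularized MDPs and Bellman preliminaries

**Model and objective.** Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite discounted MDP with $|\mathcal A|\ge2$, and put $\mathcal X=\mathcal S\times\mathcal A$. Let $\tau>0$, let $h$ be convex and continuous on the simplex $\Delta(\mathcal A)$, and put $H_h=\max_{\Delta(\mathcal A)}|h|$. The values of a policy $\pi$ are
$$V^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)-\tau h(\pi(\cdot|s_t))\big],\qquad Q^\pi=r+\gamma PV^\pi .$$
We fix an optimal policy $\pi^*$ with values $V^*,Q^*$, and set $\operatorname{Gap}(\pi)=\|V^*-V^\pi\|$. Unmarked norms are sup norms. Inequalities, squares and roots of vectors are entrywise.

**Assumption 2.1 (Normalization).** $\|r\|+\tau H_h\le1$.

This is a choice of units. If $r\in[0,1]$, divide $r$ and $\tau$ by $1+\tau H_h$ and multiply the actor stepsizes by the same number. The policy iterates are unchanged.

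**Bellman representation.** Write $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$, and define statewise
$$f(\pi,Q)=\pi Q-\tau h(\pi),\qquad \Phi(Q)=\max_\pi f(\pi,Q),\qquad g^\pi=V^*-f(\pi,Q^*)\ge0 .$$
The Bellman operators are $\mathcal F^\pi Q=r+\gamma Pf(\pi,Q)$ and $\mathcal FQ=r+\gamma P\Phi(Q)$. They are $\gamma$-contractions with fixed points $Q^\pi$ and $Q^*$. Since $V^*-V^\pi=g^\pi+\gamma\pi P(V^*-V^\pi)$,
$$V^*(s)-V^\pi(s)=\mathbb E_s^\pi\sum_{t\ge0}\gamma^tg^\pi(s_t)\le H\|g^\pi\|. \tag{1}$$

### 2.2 Mirror geometry and policy mirror descent

**Assumption 2.2 (Strong convexity).** $h$ is $\lambda$-strongly convex on $\Delta(\mathcal A)$ in the $\ell_1$ norm. We write $\kappa=\tau\lambda$.

Comparing two vertices with their midpoint gives $\lambda\le4H_h$, so $\kappa\le4$ under Assumption 2.1. We call $h$ *entropic* if $h(p)-\lambda\sum_ap(a)\log p(a)$ is convex. Examples are negative entropy, the KL divergence to a full-support reference, and negative Tsallis entropy with index in $(0,1)$.

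**Lemma 2.1 (Greedy map).** Under Assumption 2.2, let $G(Q)$ be the maximizer of $f(\cdot,Q)$. At every state,
$$\Phi(Q)-f(\pi,Q)\ge\tfrac\kappa2\|\pi-G(Q)\|_1^2,\qquad \|G(Q)-G(Q')\|_1\le\|Q-Q'\|/\kappa,$$
$$0\le\Phi(Q)-f(G(Q'),Q)\le\min\big\{2\|Q-Q'\|,\ \|Q-Q'\|^2/(2\kappa)\big\}. \tag{2}$$

*Proof.* The first inequality is strong concavity at a maximizer. Adding its instances at $Q$ and $Q'$ gives the second. The first also bounds the middle term of (2) by $\max_{0\le t\le2}(t\|Q-Q'\|-\kappa t^2/2)$. ∎

**The proximal form.** Chen et al. [2026] update each state by
$$\pi_{k+1}\in\arg\max_\pi\big\{f(\pi,Q_k)-\eta_k^{-1}D_h(\pi\|\pi_k)\big\}, \tag{P}$$
where $D_h$ is the Bregman divergence. Whenever we use (P), we adopt their conditions.

**Assumption 2.3 (Mirror map).** $h$ is closed, convex and essentially smooth on a domain containing $[0,1]^{|\mathcal A|}$, and each $\pi_0(\cdot|s)$ is interior to this domain.

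**Lemma 2.2 (Three-point inequality [Chen et al., 2026, Lemma 2.4]).** Under Assumption 2.3, the iterates of (P) stay interior to the domain, and for every $\pi$,
$$f(\pi_{k+1},Q_k)-f(\pi,Q_k)\ge\eta_k^{-1}\big[(1+\eta_k\tau)D_h(\pi\|\pi_{k+1})-D_h(\pi\|\pi_k)\big].$$

**The dual form.** The generalized PMD update of Zhan et al. [2023] needs no differentiability. It starts from $\pi_0=G(Z_0)$ and sets
$$Z_{k+1}=(1-\beta_k)Z_k+\beta_kQ_k,\qquad\pi_{k+1}=G(Z_{k+1}),\qquad\beta_k=\frac{\eta_k\tau}{1+\eta_k\tau}. \tag{D}$$
Under Assumption 2.3, if $\pi_k=G(Z_k)$ has full support, then $Z_k-\tau\nabla h(\pi_k)$ is constant across actions, and (P) and (D) return the same $\pi_{k+1}$. Hence, with $Z_0=\tau\nabla h(\pi_0)$, the two forms are the same algorithm whenever the domain of $h$ is the nonnegative orthant. This covers the three entropic examples above. They can differ for quadratic $h$.

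## 3 Exact TD–PMD with Coordinate-Wise Bellman Updates

Let $W$ be diagonal with entries in $[\underline w,1]$, where $\underline w>0$. Exact TD–PMD alternates (P), with constant stepsize $\eta$, and
$$Q_{k+1}=Q_k+W(\mathcal F^{\pi_{k+1}}Q_k-Q_k).$$
This section uses only Assumption 2.3, and $Q_0$ is arbitrary. Put
$$q=1-\underline w(1-\gamma),\qquad\rho=(1+\eta\tau)^{-1},\qquad\delta_0=\frac{\|W[Q_0-\mathcal F^{\pi_0}Q_0]_+\|}{1-q}.$$

**Lemma 3.1 (Critic comparison [Chen et al., 2026, Lemma 3.1]).** For all $k\ge0$, $\;Q_k-q^k\delta_0\mathbf 1\le Q^{\pi_{k+1}}\le Q^*$.

**Theorem 3.2 (Value convergence at every state).** For every $t\in(q,1]$ with $t\ge\rho$, and every state $s$,
$$\sum_{k\ge0}t^{-k}\big(V^*-V^{\pi_{k+1}}\big)(s)\le\frac{\|Q^*-Q_0\|+\delta_0+\underline w\eta^{-1}\|D_h(\pi^*\|\pi_0)\|}{t-q}+\frac{(1-q)\delta_0}{(t-q)^2}.$$

The asymptotic convergence factor is thus at most $\max\{q,\rho\}$. The factor in Chen et al. [2026, Theorem 3.4] is at least $1-\underline w\min\{1-\gamma,1-\rho\}$. Ours is never larger, and it is strictly smaller when $\underline w<1$ and $\rho>\gamma$. Taking $t=\max\{\rho,(1+q)/2\}$ gives the iteration complexity stated in the introduction.

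## 4 Online TD–PMD under Off-Policy Markov Data

Throughout this section Assumptions 2.1 and 2.2 hold, and $V_k=f(\pi_{k+1},Q_k)$.

> **Algorithm 1 (Online TD–PMD).** Start from any state $s_0$ with $Q_0=0$. For $k=0,\dots,N-1$:
>
> 1. **(Policy update)** Compute $\pi_{k+1}$ by (D) or (P).
> 2. **(Sampling)** Draw $a_k\sim\pi_b(\cdot|s_k)$ and $s_{k+1}\sim P(\cdot|x_k)$, where $x_k=(s_k,a_k)$.
> 3. **(Target)** Use either $\widehat V_k=V_k(s_{k+1})$, or $\widehat V_k=Q_k(s_{k+1},a'_k)-\tau h(\pi_{k+1}(\cdot|s_{k+1}))$ with a fresh draw $a'_k\sim\pi_{k+1}(\cdot|s_{k+1})$.
> 4. **(Critic update)** Set $Q_{k+1}(x_k)=(1-\alpha)Q_k(x_k)+\alpha[r(x_k)+\gamma\widehat V_k]$, and keep the other entries.
>
> **Output:** $\pi_N$.

**Assumption 4.1 (Behavior policy).** $\pi_b$ has full support, and its state chain is irreducible and aperiodic.

Let $\sigma$ be the stationary state–action distribution and $\underline\sigma=\min_x\sigma(x)$. In this section, any positive lower bound may replace $\underline\sigma$. Let $t_{\rm mix}\ge1$ be the time at which the state chain is within total variation $1/4$ of stationarity from every start.

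Put $B_0=\|Z_0\|$ for (D), and $B_0=\tau\max_{s,a}D_h(\mathbf 1_a\|\pi_0(\cdot|s))$ for (P), where $\mathbf 1_a$ is a coordinate vector. For $\delta\in(0,1)$ define
$$\iota=\Big\lceil\log\frac{N|\mathcal X|(1+B_0)}\delta\Big\rceil,\qquad b=\frac{250\iota^2}N,\qquad\mathcal E=\sqrt{\frac{\iota^3H^3}{\underline\sigma N}}+\frac{\iota^4t_{\rm mix}H^3}{\underline\sigma N}.$$
Below, $C$ denotes absolute constants and $c$ is a sufficiently small absolute constant. No $C$ depends on $c$.

**Assumption 4.2 (Algorithmic conditions).** $\mathcal E\le c$ and $\alpha=40Hb/\underline\sigma$. For (D), with $K=\lfloor N/2\rfloor$,
$$\eta_k=\frac{\omega_k}{\tau\Lambda_k},\qquad\omega_k=(1+b)^{-|k-K|},\qquad\Lambda_0=\frac{\omega_0}b,\qquad\Lambda_{k+1}=\Lambda_k+\omega_k. \tag{3}$$

Thus $\eta_k=b/\tau$ for $k\le K$, after which $\eta_k$ decays geometrically.

We first state the four lemmas behind the main theorem. Put $W=\alpha\operatorname{diag}(\sigma)$, $\Delta_k=Q_k-Q^*$ and $u_k=r+\gamma PV_k-Q_k$. Define the noise $\xi_k$ by
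$$Q_{k+1}=Q_k+W(u_k+\xi_k). \tag{4}$$
Let $v(x)=\gamma^2\operatorname{Var}_{s'\sim P(\cdot|x)}V^*(s')$ and $\ell=1+3\iota t_{\rm mix}$. In the first lemma, the mixing time does not multiply the variance $v$.

**Lemma 4.1 (Weighted noise sums).** Fix $\ell\le i<k\le N$ and deterministic vectors $0\le m_j\le\theta\sigma$ for $i\le j<k$. Put $m=\sum_jm_j$. With probability at least $1-e^{-5\iota}$,
$$\Big|\sum_{j=i}^{k-1}\langle m_j,\xi_j\rangle\Big|\le C\Big[\sqrt{\iota\theta\,\langle m,\,v+H(1+\ell Y)\mathbf 1\rangle}+\iota\ell\theta H+\ell\|m\|_1(J+\alpha H)\Big]$$
holds simultaneously for all $Y,J$ such that $\|\Delta_j\|^2/H+\|g^{\pi_{j+1}}\|\le Y$ for $i-\ell\le j<k$, and $\|V_j-V_{j-1}\|\le J$ for $i-\ell<j<k$.

The second lemma is a pathwise form of the total-variance bound of Azar et al. [2013]. It allows changing, data-dependent policies.

**Lemma 4.2 (Variance-aware propagation).** Let $p_k$ be policies with $\|g^{p_k}\|\le\bar g$, let $\chi_k\in[\frac12,1]$, and let $\psi_1,\psi_2\ge0$. Suppose that, from time $i$ on,
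$$X_{k+1}\le X_k+\chi_kW\big[\gamma Pp_kX_k-X_k+\psi_1(\sqrt v+\gamma Pp_k\sqrt v)+\psi_2\mathbf 1\big].$$
Then every entry of $X_k$ is at most $(1-20b)^{k-i}\|X_i\|+3\psi_1\sqrt{H^3(1+\bar g)}+H\psi_2$.

For (D), put $z_k=Z_k-Q^*$, $U_k=Q_k-Z_k$, and
$$e_k=Z_k-\mathcal FZ_k,\qquad\tilde e_k=e_k+\beta_{k-1}W^{-1}U_k .$$
That mirror descent averages evaluation errors is known from Vieillard et al. [2020] and Kozuno et al. [2022]. The third lemma expresses the Bellman residual $e_k$ through such an average. The decay in (3) makes $\tilde e_N-e_N$ negligible, and the two-sided exponential weights make the cost of this decay depend on the averaged error $z_j$ rather than on the noisier $\Delta_j$.

**Lemma 4.3 (Bellman residual of the dual iterate).** For (D) and $1\le i\le K$, $i<k\le N$,
$$\Big\|\tilde e_k-\frac1{\Lambda_k}\sum_{j=i}^{k-1}\omega_j\xi_j\Big\|\le\max_{i\le j\le k}\frac{\|z_j\|}{8H}+\max_{i\le j\le k}\frac{b\|U_j\|^2}{2\kappa}+\frac{\Lambda_i}{\Lambda_k}\big(2\|z_i\|+\|\Delta_i\|\big).$$

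**Lemma 4.4 (From residual to value gap).** Suppose $\|Z-Q^*\|\le\varepsilon\le1$ and $|Z-\mathcal FZ|\le\varepsilon(\sqrt{v/H^3}+1/H)$. Then $\operatorname{Gap}(G(Z))\le C\varepsilon$. If $h$ is entropic, then also $\operatorname{Gap}(G(Z))\le C\varepsilon^2/\kappa$.

**Theorem 4.5 (Last-iterate value gap).** Suppose Assumptions 2.1, 2.2, 4.1 and 4.2 hold, and $\iota^3t_{\rm mix}H^2\le c\kappa N$. Run Algorithm 1 with (D) and either target. With probability at least $1-\delta$,
$$\operatorname{Gap}(\pi_N)\le C\min\Big\{\mathcal E,\frac{H\mathcal E^2}\kappa\Big\},$$
and, if $h$ is entropic,
$$\operatorname{Gap}(\pi_N)\le C\min\Big\{\mathcal E,\frac{\mathcal E^2}\kappa\Big\}.$$
On the same event, the iterate $\pi_K$, which uses only constant stepsizes, satisfies $\operatorname{Gap}(\pi_K)\le CH\mathcal E^2/\kappa$.

**Corollary 4.6 (Sample complexity).** For $\epsilon\in(0,1]$, let $\epsilon_*^2=\epsilon\max\{\epsilon,\kappa/H\}$. If $h$ is entropic, let $\epsilon_*^2=\epsilon\max\{\epsilon,\kappa\}$ instead. Then $\operatorname{Gap}(\pi_N)\le\epsilon$ with probability at least $1-\delta$ for
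$$N=\widetilde O\Big(\frac{H^3}{\underline\sigma\epsilon_*^2}+\frac{t_{\rm mix}H^3}{\underline\sigma\epsilon_*}+\frac{t_{\rm mix}H^2}\kappa\Big). \tag{5}$$

Indeed, the first two terms make $\mathcal E$ a small multiple of $\epsilon_*\le2$, and the third gives the remaining hypothesis. Since $\operatorname{Gap}\le2H$, taking $\delta=\epsilon/H$ also bounds the expected gap by $3\epsilon$.

Fix the regularization and mixing parameters, as in Chen et al. [2026, Corollary 4.6]. For every $\epsilon\le1$, (5) improves their bound by a factor of at least $H$, and by $H^2$ for entropic $h$. The entropic rate equals the generative-model minimax rate of Liu [2026] with $|\mathcal X|$ replaced by $1/\underline\sigma$. Liu's model-based bound has a smaller burn-in and allows larger $\epsilon$.

**Unregularized MDPs.** Let $r\in[0,1]$, and use negative entropy with $\tau=\epsilon/(2H\log|\mathcal A|)$. This raises each value by at most $\epsilon/2$. By (5), the last iterate is $\epsilon$-optimal for the unregularized problem after
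$$\widetilde O\big(H^3/(\underline\sigma\epsilon^2)+t_{\rm mix}H^3/(\underline\sigma\epsilon)\big)$$
transitions. A single-loop natural actor–critic thus attains $H^3/\epsilon^2$ without variance reduction.

The next result covers the proximal form for every regularizer allowed in the stochastic theorem of Chen et al. With the expected target, it concerns their recursion with batch size one.

**Theorem 4.7 (Proximal form).** Suppose Assumptions 2.1–2.3, 4.1 and 4.2 hold, and $\iota^4t_{\rm mix}H^4\le c\kappa\underline\sigma N$. Run Algorithm 1 with (P), any constant $\eta\ge1/\tau$, and either target. With probability at least $1-\delta$,
$$\operatorname{Gap}(\pi_N)\le\frac{CH}\kappa\Big(\mathcal E+\frac{H\mathcal E^2}\kappa\Big)^2 .$$

For fixed $\kappa$ and $t_{\rm mix}$, this gives $N=\widetilde O((H^4/\epsilon+H^{9/2}/\sqrt\epsilon)/\underline\sigma)$. It improves on $H^5/(\underline\sigma\epsilon)$ for all $\epsilon\le1$, and its first term dominates when $\epsilon\le1/H$.

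## 5 A Matching Lower Bound

**Theorem 5.1 (Quadratic regularization).** Let $h(p)=\frac12\|p\|_2^2$, $\gamma\ge\frac34$, $0<\tau\le\frac12$, $0<\varsigma\le1/H$ and $N\ge H/\varsigma$. There are two MDPs with three states, two actions, common rewards in $[0,1]$ and a common initial state, such that:

1. In both, the uniform behavior policy satisfies Assumption 4.1 with $\underline\sigma\in[\varsigma/3,\varsigma]$ and $t_{\rm mix}\le10$.
2. Every rule mapping $N$ transitions to a policy $\hat\pi$ has, in one of the two MDPs and with probability at least $3/8$,
$$\operatorname{Gap}(\hat\pi)\ge c\min\Big\{\sqrt{\frac{H^3}{\varsigma N}},\ \frac{H^4}{\tau\varsigma N}\Big\}.$$

Here $\lambda=1/2$, and normalization rescales values by at most $5/4$. So the first term of (5) is necessary over the class of strongly convex regularizers. For bounded $t_{\rm mix}$, this term dominates (5) whenever $\kappa\ge\underline\sigma\epsilon^2/H$.

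The hard instance shows why the regularizer matters. Under a quadratic penalty, an action's probability responds to value errors at rate $1/\tau$ even when it is of order $1/H$. The same mistake can then be repeated about $H$ times before the state is left. Under entropy, the response is proportional to the probability itself.

## 6 Conclusion and Future Directions

Online TD–PMD attains the worst-case optimal dependence on horizon, accuracy and coverage for strongly convex regularizers, and entropic regularizers save one more factor of $H$.

Three questions remain. We do not know whether the mixing terms in (5) are optimal. For the proximal form with a general regularizer, our bound matches the lower bound only for $\epsilon\lesssim\kappa/H$. Finally, the critic stepsize still requires a lower bound on the coverage.

## Appendix A Proofs for Section 3

### A.1 Proof of Theorem 3.2

Put
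$$X_k=Q^*-Q_k+q^k\delta_0\mathbf 1,\qquad y_k=V^*-f(\pi_{k+1},Q_k)+q^k\delta_0\mathbf 1,\qquad D_k=D_h(\pi^*\|\pi_k).$$
Lemma 3.1 gives $X_k\ge0$ and $y_k\ge V^*-V^{\pi_{k+1}}\ge0$. Lemma 2.2 with $\pi=\pi^*$ and the critic update give
$$y_k\le\pi^*X_k+\eta^{-1}(D_k-\rho^{-1}D_{k+1}),\qquad X_{k+1}\le(I-W)X_k+\gamma WPy_k+(1-\gamma)q^k\delta_0W\mathbf 1 .$$
Let $\hat X=\sum_{k\le n}t^{-k}X_k$ and $\hat y=\sum_{k\le n}t^{-k}y_k$. Since $t\ge\rho$, the divergences telescope, so
$$\|\hat y\|\le\|\hat X\|+\eta^{-1}\|D_0\|.$$
Since $\sum_{k\le n}t^{-k}X_{k+1}\ge t\hat X-X_0$, we also have
$$(W-(1-t)I)\hat X\le X_0+\gamma WP\hat y+\frac{(1-\gamma)\delta_0}{t-q}W\mathbf 1 .$$
Evaluate this at a largest entry of $\hat X$ and divide by the corresponding weight. Because $1-(1-t)/\underline w=\gamma+(t-q)/\underline w$,
$$\Big(\gamma+\frac{t-q}{\underline w}\Big)\|\hat X\|\le\frac{\|X_0\|}{\underline w}+\gamma\|\hat y\|+\frac{(1-\gamma)\delta_0}{t-q}.$$
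The coefficient on the left lies in $(\gamma,1]$. Substitute $\|\hat X\|\ge\|\hat y\|-\eta^{-1}\|D_0\|$, solve for $\|\hat y\|$, and let $n\to\infty$. ∎

## Appendix B Proofs for Section 4

Put $T=\lceil8\iota/b\rceil\le9\iota/b$. For small $c$, the condition $\mathcal E\le c$ gives $\alpha\le1$, $b\le1/4$, $N\ge H^3/\underline\sigma$, and
$$\sqrt{\iota\alpha}\,H\le C\mathcal E,\qquad\iota\ell\alpha H^2\le C\mathcal E,\qquad\ell\le T,\qquad12\iota T\le K,\qquad T\le N-1-K. \tag{6}$$
Transient terms will be absorbed using
$$(1-20b)^T\le(1+b)^{-T}\le e^{-4\iota}\le2^{-3\iota}\le N^{-2}\le\mathcal E/H^2,\qquad B_0e^{-4\iota}\le\alpha. \tag{7}$$

If $|V|\le H$, then $|r+\gamma V|\le H-\tau H_h$. Hence $\|Q^*\|\le H-\tau H_h$ and, by induction, $\|Q_k\|\le H-\tau H_h$ and $\|V_k\|,|\widehat V_k|\le H$. It follows that $\|\Delta_k\|,\|u_k\|,\|g^\pi\|\le2H$, that $v\le H^2$, and that $\|Q_{k+1}-Q_k\|\le2\alpha H$.

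### B.1 Proof of Lemma 4.1

Let $\mathcal H_j$ be generated by $x_0,\dots,x_j$ and any auxiliary actions $a'_0,\dots,a'_{j-1}$. Then $Q_j$, $\pi_{j+1}$ and $u_j$ are $\mathcal H_j$-measurable. After $nt_{\rm mix}$ steps, the state chain is within total variation $2^{-n}$ of stationarity [Levin and Peres, 2017, §4.5]. Thus
$$|\mathbb P(x_j=x\mid\mathcal H_{j-\ell})-\sigma(x)|\le2^{-3\iota}\le\alpha\sigma(x). \tag{8}$$
We may assume $Y\le6H$, since the hypothesis always holds with that value. From $V_j-V^*=\pi_{j+1}\Delta_j-g^{\pi_{j+1}}$ and $u_j=\gamma P(V_j-V^*)-\Delta_j$ we get
$$\|V_j-V^*\|^2+\|u_j\|^2\le CHY\qquad(i-\ell\le j<k). \tag{9}$$
With $\mu_j=m_j/\sigma\le\theta$, definition (4) gives
$$\langle m_j,\xi_j\rangle=\gamma\mu_j(x_j)\big[\widehat V_j-PV_j(x_j)\big]+\big[\mu_j(x_j)u_j(x_j)-\langle m_j,u_j\rangle\big]. \tag{10}$$

**Step 1: Concentration with a lag.** Consider at most $N$ martingale differences bounded by $B$, with predictable quadratic variation $\mathcal V$. By Freedman's inequality [1975] and a union bound over dyadic values of $\mathcal V$ in $[B^2,NB^2]$, their sum is at most $C\sqrt{\iota\mathcal V}+C\iota B$ in absolute value, with probability at least $1-e^{-8\iota}$.

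Apply this to each residue class modulo $\ell$, and use Cauchy–Schwarz. For adapted $X_j$ with $|X_j|\le B$, with probability at least $1-e^{-7\iota}$,
$$\Big|\sum_j\big(X_j-\mathbb E[X_j|\mathcal H_{j-\ell}]\big)\Big|\le C\sqrt{\iota\ell\sum_j\mathbb E[X_j^2|\mathcal H_{j-\ell}]}+C\iota\ell B. \tag{11}$$
Take $X_j=\mu_j(x_j)\phi(x_j)$ with $\phi\in\{\mathbf 1,v\}$. Then $0\le X_j\le\theta\|\phi\|$, and its conditional mean is at most $2\langle m_j,\phi\rangle$ by (8). Therefore
$$\sum_j\mu_j(x_j)\phi(x_j)\le C\langle m,\phi\rangle+C\iota\ell\theta\|\phi\|. \tag{12}$$

**Step 2: Target noise.** The first terms in (10) are martingale differences bounded by $2\theta H$. For $a\sim\pi(\cdot|s)$, the variable $V^*(s)+1-Q^*(s,a)$ lies in $[0,3H]$ and has mean at most $2+g^\pi(s)$. So $\operatorname{Var}_aQ^*(s,a)\le3H(2+g^\pi(s))$.

Combine this with (9), $\|\Delta_j\|^2\le HY$ and the law of total variance. For either target,
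$$\gamma^2\operatorname{Var}(\widehat V_j|\mathcal H_j)\le C[v(x_j)+H(1+Y)].$$
By (12), the predictable variation is at most $C\theta\langle m,v+H(1+Y)\mathbf 1\rangle+C\iota\ell\theta^2H^2$. Freedman's inequality now bounds this part by the first two terms in the lemma.

**Step 3: Visitation noise.** In the second term of (10), replace $u_j$ by $u_{j-\ell}$. We have $\|u_j-u_{j-\ell}\|\le\min\{\ell(J+2\alpha H),4H\}$. By (12), the replacement changes the sum by at most
$$C\ell\|m\|_1(J+\alpha H)+C\iota\ell\theta H.$$
Now let $X_j=\mu_j(x_j)u_{j-\ell}(x_j)$, so $|X_j|\le2\theta H$. By (8), its mean given $\mathcal H_{j-\ell}$ is within $2\alpha H\|m_j\|_1$ of $\langle m_j,u_{j-\ell}\rangle$. By (8) and (9), its conditional second moment is at most $C\theta\|m_j\|_1HY$. Inequality (11) completes the bound.

The four events used do not depend on $Y$ or $J$. Their total failure probability is at most $4e^{-7\iota}\le e^{-5\iota}$. ∎

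### B.2 Proof of Lemma 4.2

Put $t=\sqrt{H(1+\bar g)}$, and let $\|g^p\|\le\bar g$. Since $\gamma PV^*=Q^*-r$,
$$v\le\gamma P(V^*)^2-(Q^*)^2+2H\|r\|\mathbf 1 .$$
By Jensen's inequality,
$$p(Q^*)^2\ge(V^*+\tau h(p)-g^p)^2\ge(V^*)^2-2H(\tau H_h+\bar g)\mathbf 1 .$$
Together with Assumption 2.1, these give
$$v\le-(I-\gamma Pp)(Q^*)^2+2t^2\mathbf 1. \tag{13}$$
Let $\Psi=(2(Q^*)^2+v)/(2t)$, so that $0\le\Psi\le3Ht$. Using $\sqrt v\le v/(2t)+t/2$ and $v+\gamma Ppv=2v-(I-\gamma Pp)v$, we obtain
$$\sqrt v+\gamma Pp\sqrt v\le-(I-\gamma Pp)\Psi+3t\mathbf 1 .$$
Define $\mathcal B=H(3\psi_1t+\psi_2)\mathbf 1-\psi_1\Psi\ge0$, which does not depend on $p$. The hypothesis then gives
$$X_{k+1}-\mathcal B\le[I-\chi_kW(I-\gamma Pp_k)](X_k-\mathcal B).$$
The matrix is nonnegative, with row sums at most $1-\alpha\underline\sigma/(2H)=1-20b$. Iterating from $X_i-\mathcal B\le\|X_i\|\mathbf 1$ proves the claim. ∎

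### B.3 Proof of Lemma 4.3

By (3), $\beta_j=\omega_j/\Lambda_{j+1}\le b$ and $\Lambda_{j+1}Z_{j+1}=\Lambda_jZ_j+\omega_jQ_j$. Since $Z_{j+1}-Z_j=\beta_jU_j$, inequality (2) gives
$$0\le d_j:=\Phi(Z_j)-f(\pi_{j+1},Z_j)\le\beta_j^2\|U_j\|^2/(2\kappa). \tag{14}$$
Because $f(\pi_{j+1},\cdot)$ is affine,
$$\Lambda_{j+1}\Phi(Z_{j+1})=\Lambda_j\Phi(Z_j)+\omega_jV_j-\Lambda_jd_j .$$
Hence $\Lambda_{j+1}e_{j+1}=\Lambda_je_j-\omega_ju_j+\gamma\Lambda_jPd_j$. Substitute $u_j=W^{-1}(\Delta_{j+1}-\Delta_j)-\xi_j$ and sum over $i\le j<k$:
$$\Lambda_ke_k=\Lambda_ie_i+\sum_j\omega_j\xi_j+\gamma\sum_j\Lambda_jPd_j-W^{-1}\sum_j\omega_j(\Delta_{j+1}-\Delta_j). \tag{15}$$
Summation by parts gives
$$\sum_j\omega_j(\Delta_{j+1}-\Delta_j)=\Lambda_k\beta_{k-1}(U_k+z_k)-\omega_{i-1}\Delta_i-\sum_j(\omega_j-\omega_{j-1})\Delta_j .$$
The difference $\omega_j-\omega_{j-1}$ equals $\frac b{1+b}\omega_j$ for $j\le K$, and $-b\omega_j$ for $j>K$. Also $\omega_j\Delta_j=\Lambda_{j+1}z_{j+1}-\Lambda_jz_j$. With $k'=\min\{k,K+1\}$, the last sum therefore telescopes to
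$$\tfrac b{1+b}(\Lambda_{k'}z_{k'}-\Lambda_iz_i)-b(\Lambda_kz_k-\Lambda_{k'}z_{k'}),$$
whose norm is at most $4b\Lambda_k\max_j\|z_j\|$.

Divide (15) by $\Lambda_k$ and move $\beta_{k-1}W^{-1}U_k$ to the left. Since $b\|W^{-1}\|\le1/(40H)$, the telescoped sum and the $z_k$ term contribute at most $\max_j\|z_j\|/(8H)$. For the other terms, use $\Lambda_jd_j\le\omega_jb\|U_j\|^2/(2\kappa)$, $\|e_i\|\le2\|z_i\|$ and $\omega_{i-1}\le b\Lambda_i$. ∎

### B.4 Proof of Lemma 4.4

Let $\pi=G(Z)$ and $e=Z-\mathcal FZ$. By (2), $\|g^\pi\|\le2$. Apply Lemma 4.2 to the constant sequence $(I-\gamma Pp)^{-1}|e|$ and let $k\to\infty$. This gives
$$B:=\max_{p\in\{\pi,\pi^*\}}\big\|(I-\gamma Pp)^{-1}|e|\big\|\le7\varepsilon .$$
Fix a state $s$ and put $\Gamma=V^*(s)-V^\pi(s)$. Let $\mathbb P_p$ be the law of the trajectory of $p$ from $s$, stopped after each action with probability $1-\gamma$. Let $R$ be the sum of $e$ along this trajectory.

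Since $Z=r+e+\gamma P\Phi(Z)$, the policy $\pi$ is optimal for the reward $r+e$. Comparing it with $\pi^*$ under that reward yields
$$\Gamma\le\mathbb E_\pi R-\mathbb E_{\pi^*}R\le2B .$$

Now let $h$ be entropic. The path-divergence view and the second-moment bound below also appear in Liu [2026]. We combine them with a standard Hellinger change of measure.

At each state, $-f(p,Q^*)=\kappa\phi(p)+\varphi(p)$, where $\phi$ is negative entropy and $\varphi$ is convex and finite. The minimizer $\pi^*$ has full support, because $\phi$ has infinite slope at the boundary. Optimality along the segment from $\pi^*$ to $p$, with convexity of $\varphi$, gives
$$\varphi(p)-\varphi(\pi^*)\ge-\kappa\langle\nabla\phi(\pi^*),p-\pi^*\rangle .$$
Thus $g^\pi\ge\kappa\,\mathrm{KL}(\pi\|\pi^*)$. By (1) and the chain rule, $\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi^*})\le\Gamma/\kappa$.

For $p\in\{\pi,\pi^*\}$, the Markov property gives
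$$\mathbb E_pR^2\le2\,\mathbb E_p\sum_t|e(x_t)|\sum_{t'\ge t}|e(x_{t'})|\le2B^2 .$$
Finally, apply Cauchy–Schwarz and $\sum(\sqrt{\mathbb P_\pi}-\sqrt{\mathbb P_{\pi^*}})^2\le\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi^*})$, where the sums run over trajectories:
$$\Gamma\le\sum\big(\sqrt{\mathbb P_\pi}-\sqrt{\mathbb P_{\pi^*}}\big)\big(\sqrt{\mathbb P_\pi}+\sqrt{\mathbb P_{\pi^*}}\big)R\le\sqrt{\Gamma/\kappa}\,\sqrt{8B^2}.$$
Hence $\Gamma\le8B^2/\kappa$. ∎

### B.5 Proof of Theorem 4.5

For $\ell\le i<k\le N$ define
$$E_{i,k}=\frac1{\Lambda_k}\sum_{j=i}^{k-1}\omega_j\xi_j,\qquad L_{i,k}=\sum_{j=i}^{k-1}(I-W)^{k-1-j}W\xi_j .$$
Each coordinate of these vectors is a sum as in Lemma 4.1, with $m$ supported on that coordinate and $\|m\|_1\le1$. We may take $\theta=b/\underline\sigma\le\alpha/H$ for $E$, and $\theta=\alpha$ for $L$. All these bounds hold together with probability at least $1-2N^2|\mathcal X|e^{-5\iota}\ge1-\delta$. The rest of the proof is deterministic on this event.

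For $k\ge T$, (7) gives $\|Z_k\|\le H+B_0\Lambda_0/\Lambda_k\le2H$, so $\|z_k\|,\|U_k\|\le3H$. Fix $n\in[T,K-2T]$ and put
$$Y=Y(n):=\max_{n\le k\le N}\max\{\|z_k\|,\ \|U_k\|^2/H\}\le9H,\qquad\bar z=\max_{n\le k\le N}\|z_k\|\le\min\{Y,\sqrt{3HY}\}.$$
We show that
$$Y(n+3T)\le\tfrac12Y(n)+C\mathcal E. \tag{16}$$

**Step 1: Noise and residual.** For $n\le j<N$, we have $\Delta_j=U_j+z_j$ and $g^{\pi_{j+1}}\le2\|z_{j+1}\|$. Hence $\|\Delta_j\|^2/H+\|g^{\pi_{j+1}}\|\le10Y$. Moreover,
$$V_j-V_{j-1}=\pi_j(Q_j-Q_{j-1})+(\pi_{j+1}-\pi_j)U_j-d_j .$$
By Lemma 2.1 and (14), we may take $J=2\alpha H+2bHY/\kappa$. The hypothesis on $N$ gives $\ell bH^2/\kappa\le Cc$, so $\ell(J+\alpha H)\le C(\mathcal E+cY)/H$.

Set $i=n+T$, $L_k=L_{i,k}$ and $\Xi=\mathcal E+\sqrt{\mathcal EY}$. Lemma 4.1 and (6) give
$$|E_{i,k}|\le C\mathcal E\sqrt{v/H^3}+\frac{C(\Xi+cY)}H,\qquad|L_k|\le\frac{C\mathcal E\sqrt v}H+\frac{C\Xi}{\sqrt H}+\frac{CcY}H. \tag{17}$$
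For $k\ge n+2T$ we have $\Lambda_i/\Lambda_k\le(1+b)^{-T}$, because $n+2T\le K$. Lemma 4.3 and (7) then give
$$|\tilde e_k|\le C\mathcal E\sqrt{v/H^3}+\frac{C(\Xi+cY)}H+\frac{\bar z}{8H}. \tag{18}$$

**Step 2: The dual iterate.** By (3), $\chi_k:=\beta_k/\beta_{k-1}$ lies in $[(1+b)^{-2},1]\subset[\frac12,1]$. Since $z_{k+1}-z_k=\beta_kU_k=\chi_kW(\tilde e_k-e_k)$,
$$z_{k+1}=z_k+\chi_kW\big[\gamma P(\Phi(Z_k)-V^*)-z_k+\tilde e_k\big].$$
Also $\pi^*z_k\le\Phi(Z_k)-V^*\le\pi_kz_k$.

Apply Lemma 4.2 from time $n+2T$ with $\bar g=2Y$, first to $z_k$ with $p_k=\pi_k$, and then to $-z_k$ with $p_k=\pi^*$. Since $\mathcal E\sqrt{1+2Y}\le2\Xi$, (18) yields, for $k\ge n+3T$,
$$\|z_k\|\le C(\Xi+cY)+Y/8\le Y/2+C\mathcal E .$$
The last step uses Young's inequality and small $c$.

**Step 3: The critic.** From $V_k=\Phi(Z_k)-d_k+\pi_{k+1}U_k$ we get
$$u_k=\gamma P\pi_{k+1}U_k-U_k-e_k-\gamma Pd_k .$$
Also $U_{k+1}=U_k+W(u_k+\xi_k)-\beta_kU_k$. As in Wainwright [2019], we subtract the autoregressive noise. The difference $X_k=U_k-L_k$ satisfies
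$$X_{k+1}=X_k+W\big[\gamma P\pi_{k+1}X_k-X_k+\gamma P\pi_{k+1}L_k-\tilde e_k-\gamma Pd_k+(\beta_{k-1}-\beta_k)W^{-1}U_k\big].$$
The last term in the bracket has norm at most $\sqrt{HY}/(40H)$, and $d_k\le CcY/H$ by (14).

Apply Lemma 4.2 to $\pm X_k$ from time $n+2T$, with $p_k=\pi_{k+1}$, $\bar g=2Y$ and $\psi_1=C\mathcal E/H$. Using (17) and (18), and adding back $L_k$, we obtain for $k\ge n+3T$
$$\|U_k\|\le C\sqrt H\,\Xi+CcY+\frac{\bar z}8+\frac{\sqrt{HY}}{40}\le C\sqrt H\,\mathcal E+\Big(C\sqrt c+\frac14\Big)\sqrt{HY}.$$
Here we used $\mathcal E\le c$, $Y\le3\sqrt{HY}$ and $\sqrt3/8+1/40<1/4$. For small $c$ the last coefficient is at most $1/2$, so $\|U_k\|^2/H\le C\mathcal E^2+Y/2$. This proves (16).

**Step 4: Conclusion.** Apply (16) $3\iota$ times, starting from $n=T$. We reach $n_*=(9\iota+1)T$, which is at most $K-2T$ by (6). By (7),
$$Y(n_*)\le9H2^{-3\iota}+C\mathcal E\le C\mathcal E.$$
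In particular $\|z_K\|,\|z_N\|\le C\mathcal E$. By (1) and (2), both $\pi_K$ and $\pi_N$ have gap at most $CH\mathcal E^2/\kappa$.

Next, $\beta_{N-1}\le b(1+b)^{-(N-1-K)}\le be^{-4\iota}$, so $\|\tilde e_N-e_N\|\le e^{-4\iota}$. Inequality (18) with $n=n_*$ and $k=N$ gives
$$|e_N|\le C\mathcal E\big(\sqrt{v/H^3}+1/H\big).$$
Lemma 4.4 with $Z=Z_N$ and $\varepsilon=C\mathcal E\le1$ gives the remaining bounds. ∎

### B.6 Proof of Theorem 4.7

**Step 1: The actor is nearly greedy.** Fix $k\in[T,N)$ and put $D_j=D_h(G(Q_k)\|\pi_j)$. For $j<k$, inequality (2) gives
$$f(\pi_{j+1},Q_j)-f(G(Q_k),Q_j)\le2\|Q_j-Q_k\|\le4\alpha H(k-j).$$
Since $\eta\tau\ge1$, Lemma 2.2 yields $\tau D_{j+1}\le\frac12\tau D_j+4\alpha H(k-j)$. By convexity $\tau D_0\le B_0$, so $\tau D_k\le2^{-k}B_0+16\alpha H\le17\alpha H$. Lemma 2.2 at step $k$ now gives
$$0\le\zeta_k:=\Phi(Q_k)-V_k\le\eta^{-1}D_k\le17\alpha H .$$
Thus $\|V_k-V_{k-1}\|\le19\alpha H$ for $k>T$.

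Also $V_k\ge f(\pi^*,Q_k)-\zeta_k$, that is, $g^{\pi_{k+1}}\le(\pi_{k+1}-\pi^*)\Delta_k+\zeta_k$. With the first inequality of Lemma 2.1 and Young's inequality,
$$\|g^{\pi_{k+1}}\|\le\min\{2\|\Delta_k\|,\ 2\|\Delta_k\|^2/\kappa\}+34\alpha H. \tag{19}$$

**Step 2: Linearized noise.** Let $A=I-W(I-\gamma P\pi^*)$ and $L_{i,k}=\sum_{j=i}^{k-1}A^{k-1-j}W\xi_j$. Each coordinate is a sum as in Lemma 4.1 with $\theta=\alpha$. Its $m$ is dominated by a row of $(I-A)^{-1}W=(I-\gamma P\pi^*)^{-1}$. Hence $\|m\|_1\le H$, and $\langle m,v\rangle\le2H^2$ by (13). We work on the event, of probability at least $1-\delta$, where all these bounds hold.

Fix $n\in[T,K]$. Put $Y=Y(n)=\max_{n\le k\le N}\|\Delta_k\|\le2H$ and $L_k=L_{n+T,k}$. By (19), the first hypothesis of Lemma 4.1 holds with $4Y+34\alpha H$. Therefore
$$\|L_k\|\le C\big(\mathcal E+\sqrt{\mathcal E'Y}\big),\qquad\mathcal E':=\iota\ell\alpha H^2\le C\min\{\mathcal E,\ c\kappa/H\}.$$

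**Step 3: The remainder.** The difference $X_k=\Delta_k-L_k$ obeys
$$X_{k+1}=(I-W)X_k+\gamma WP(V_k-V^*-\pi^*L_k),$$
where
$$V_k-V^*-\pi^*L_k=-\zeta_k+[\Phi(Q_k)-\Phi(Q^*+L_k)]+[\Phi(Q^*+L_k)-f(\pi^*,Q^*+L_k)].$$
By (2), this has norm at most $\|X_k\|+F$, with $F=17\alpha H+\max_k\|L_k\|^2/(2\kappa)$. Hence
$$(\|X_{k+1}\|-HF)_+\le(1-40b)(\|X_k\|-HF)_+ .$$
Using (7), Young's inequality and small $c$,
$$Y(n+2T)\le C\Big(\mathcal E+\frac{H\mathcal E^2}\kappa+\sqrt{\mathcal EY}+cY\Big)\le\frac Y2+C\Big(\mathcal E+\frac{H\mathcal E^2}\kappa\Big).$$
After $3\iota$ rounds from $n=T$, we get $\|\Delta_{N-1}\|\le C(\mathcal E+H\mathcal E^2/\kappa)$. The theorem follows from (1), (19), $\alpha H^2\le C\mathcal E^2$ and $\kappa\le4$. ∎

## Appendix C Proofs for Section 5

### C.1 Proof of Theorem 5.1

**Step 1: A reference model.** We attach the leaky self-loop of Azar et al. [2013] to a decision state that can be revisited. The states are $d,y,o$, and the actions are $1,2$.

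- At $d$, action 1 stays and action 2 moves to $y$.
- At $y$, action 1 moves to $o$ with probability $p$ and otherwise stays. Action 2 moves to $o$.
- At $o$, both actions move to $d$ with probability $\varsigma$ and otherwise stay.

Put
$$\Gamma=\frac{1-\tau/4}{(1+\gamma)/H+\gamma\varsigma}\in\Big[\frac{7H}{24},\frac H{1+\gamma}\Big].$$
Set $r(y,1)=1$, $r(d,1)=1-\gamma\Gamma/H\ge\frac12$ and $r(d,2)=r(d,1)-\tau$. All other rewards are zero.

For $p=1/H$, the optimal value is
$$V^0(d)=V^0(y)=H\big(r(d,1)-\tau/2\big),\qquad V^0(o)=V^0(d)-\Gamma .$$
To verify this, let $Q^0=r+\gamma PV^0$.

- At $d$, $Q^0(d,1)=V^0(d)+\tau/2=Q^0(d,2)+\tau$. Playing action 2 with probability $t$ gives $f=V^0(d)-\tau t^2$.
- At $y$, $Q^0(y,1)=Q^0(d,1)\ge Q^0(y,2)+1$. So action 1 is optimal and attains $V^0(y)$.
- At $o$, the uniform policy is optimal, and it attains $V^0(o)$ by the definition of $\Gamma$.

Write $g_0^\pi\ge0$ for the local gap in this model.

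**Step 2: Two alternatives.** Let $M_\pm$ have $p_\pm=1/H\mp\theta$, where $\theta=1/(8\sqrt{H\varsigma N})\le1/(8H)$. Let $O^\pi_\pm(s)\le H$ be the expected discounted number of visits to $(y,1)$ from $s$. In $M_\pm$, the vector $r+\gamma PV^0$ differs from $Q^0$ only at $(y,1)$, by $\pm\gamma\theta\Gamma$. Telescoping gives
$$V^\pi_\pm(d)-V^0(d)=\pm\gamma\theta\Gamma\,O^\pi_\pm(d)-\mathbb E^\pi_{\pm}\sum_k\gamma^kg_0^\pi(s_k). \tag{20}$$
The same argument applied to visit counts gives
$$O^\pi_+(d)-O^\pi_-(d)=\gamma\theta\,[O^\pi_-(y)-O^\pi_-(o)]\,O^\pi_+(d)\le O^\pi_+(d)/8,$$
so $O_+^\pi(d)\le2O_-^\pi(d)$.

Always staying at $d$ earns $V^0(d)$. Hence (20) gives $\operatorname{Gap}_-(\pi)\ge\gamma\theta\Gamma O_-^\pi(d)$. With $\Upsilon=V_+^*(d)-V^0(d)$, it also gives $\operatorname{Gap}_+(\pi)\ge\Upsilon-\gamma\theta\Gamma O^\pi_+(d)$. Therefore
$$\operatorname{Gap}_+(\pi)+2\operatorname{Gap}_-(\pi)\ge\Upsilon\qquad\text{for every }\pi. \tag{21}$$

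**Step 3: Size of the separation.** In $M_+$, play action 2 at $d$ with probability $t\le1/H$, action 1 at $y$, and uniformly at $o$. Starting from $d$, the discounted visit counts of $d$ and $y$ satisfy
$$n_d\ge\frac1{1-\gamma(1-t)}\ge\frac H2,\qquad n_y=\frac{\gamma tn_d}{1-\gamma+\gamma p_+}\ge\frac{\gamma tHn_d}2 .$$
By (20), $\Upsilon\ge n_d(t\Theta-\tau t^2)$, where
$$\Theta=\gamma^2\theta\Gamma H/2\ge\tfrac1{100}\sqrt{H^3/(\varsigma N)}.$$
Choosing $t=\min\{\Theta/(2\tau),1/H\}$ gives
$$\Upsilon\ge\min\{\Theta/4,\ H\Theta^2/(8\tau)\}. \tag{22}$$

**Step 4: The behavior chain.** Under the uniform policy, the state chain is a three-cycle with self-loops, so it is irreducible and aperiodic. Its stationary law satisfies
$$\varsigma\nu(o)=\nu(d)/2=(1+p)\nu(y)/2 .$$
Since $\varsigma\le1/4$, we have $\nu(o)\ge1/2$ and $\underline\sigma=\nu(y)/2\in[\varsigma/3,\varsigma]$. From every state, the chain is at $o$ after two steps with probability at least $1/4$. As $(3/4)^5<1/4$, this gives $t_{\rm mix}\le10$.

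**Step 5: Testing.** Start the trajectory at $o$. Stationarity gives $\mathbb P(s_k=y)\le\nu(y)/\nu(o)\le2\varsigma$, so $(y,1)$ is visited at most $\varsigma N$ times in expectation. The chain rule yields
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\varsigma N\frac{(2\theta)^2}{p_-(1-p_-)}\le8H\varsigma N\theta^2=\frac18 .$$
By Pinsker's inequality, the two data laws are within total variation $1/4$. By (21), every policy has gap at least $\Upsilon/3$ in one of the two models. Hence
$$\mathbb P_+\big(\operatorname{Gap}_+(\hat\pi)\ge\Upsilon/3\big)+\mathbb P_-\big(\operatorname{Gap}_-(\hat\pi)\ge\Upsilon/3\big)\ge\frac34 .$$
One of these probabilities is at least $3/8$, and (22) completes the proof. ∎
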